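# Decidability and Unboundedness of Integer Quadratic Programs with Non-Intersecting Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal G$ be the set of integer points of a rational polyhedron that satisfy any number of non-intersecting rational quadratic inequalities with nonzero Hessians. The dimension is arbitrary, the variables need not be bounded, and the linear constraints may cross the quadratic ones. We prove that an algorithm minimizes any rational quadratic function over $\mathcal G$, detecting infeasibility and unboundedness. It is therefore decidable whether a rational inequality is valid for the lifted hull $\overline{\mathrm{conv}}\{(x,xx^T)\mid x\in\mathcal G\}$, a question that is undecidable for general quadratic constraints. We also show that an unbounded instance is unbounded along a polynomial curve or along a Pell-type orbit on a level set of one constraint. The proof rests on an integer version of the S-lemma with equality and on the asymptotic cone of the integer points of a quadric. No bound on the running time is claimed.

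**Keywords:** Convex hull, Non-intersecting, Integer quadratic programming, Asymptotic cone, Decidability

## 1 Introduction

For a closed set $\mathcal G\subseteq\mathbb R^n$, write
$$\overline{\mathcal C}(\mathcal G):=\overline{\mathrm{conv}}\{(x,xx^T)\mid x\in\mathcal G\}.$$
Minimizing a linear function over $\overline{\mathcal C}(\mathcal G)$ amounts to solving
$$v:=\inf\{q(x)\mid x\in\mathcal G\}\tag{1}$$
for a quadratic $q$. Joyce and Yang [10], extending the bounded case of [20], proved that a non-intersecting quadratic constraint with nonzero Hessian changes the lifted hull only by its own linearization. Related exactness results appear in [1, 3, 12]. Joyce and Yang asked what their theory can contribute to mixed-integer sets, whose lifted hulls and relaxations are studied in [6, 18].

Their formula does not survive integrality. The only integer with $4x^2\le1$ is $0$, yet $(x,X)=(0,1/4)$ lies in $\overline{\mathcal C}(\mathbb Z)$ and satisfies $4X\le 1$. For unbounded sets there is a more basic obstacle. By Jeroslow's theorem [9], no algorithm recognizes the valid inequalities for the integer points of a general quadratically defined set. The first question is thus whether non-intersection makes the integer hull computable at all. We show that it does.

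We consider sets of the following form, with all data integral:

- $\mathcal P:=\{x\in\mathbb R^n\mid a(x)\ge\beta_a,\ a\in A\}$, where $A$ is a finite set of nonzero linear forms;
- $\mathcal H:=\{x\in\mathbb R^n\mid h_k(x)\le0,\ k=1,\dots,m\}$, where $\deg h_k\le 2$;
- $\mathcal G:=\mathcal P\cap\mathcal H\cap\mathbb Z^n$.

**Assumption 1** (non-intersecting [10]). Every $h_k$ has degree two, and for real $x$, $h_k(x)=0$ implies $x\in\mathcal H$.

No condition relates $\mathcal P$ to $\mathcal H$. The proofs use only the next property, which passes to affine subspaces.

**Assumption 2** (bounded on level sets). For all $j,k$ and $c\in\mathbb R$, the function $h_j$ is bounded above on $\mathcal P\cap\{h_k=c\}$.

Assumption 1 reduces to Assumption 2. A constraint with $h_k\le0$ everywhere can be deleted. If some $h_k\ge0$ everywhere, then $\mathcal H$ is empty or a rational affine subspace, and it can be absorbed into $\mathcal P$. Otherwise each $h_k$ has a nonzero Hessian and takes both signs. The S-lemma with equality [19] then gives $\mu_{jk}\in\mathbb R$ with $h_j+\mu_{jk}h_k\le0$ on $\mathbb R^n$.

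Under either assumption we prove that an algorithm solves (1), and we characterize the unbounded instances (Theorem 1). The characterization plays the role of Meyer's theorem [15], by which an unbounded rational integer linear program has an improving ray. Here rays are replaced by polynomial curves and by orbits of algebraic units.

We know of three earlier decidable classes with unbounded variables (see also the survey [13]):

- a quadratic objective under linear constraints [7], with recent algorithms in [2];
- convex semialgebraic constraints [11];
- feasibility of one quadratic equation, due to Siegel [17], and with linear inequalities to Grunewald and Segal [8].

We use the last result as a subroutine. None of the three covers a nonconvex quadratic objective on a single quadric, which is the case $h_2=-h_1$, $m=2$, of our theorem.

The difficulty is that a sublevel set of $q$ in $\mathcal H$ can be unbounded and very narrow without lying near any rational hyperplane. Branching on lattice hyperplanes, as in [14], then fails to terminate. We also move integer points by automorphisms of a quadric, an idea that goes back to Gauss and is central in [8]. The main new steps are Proposition 2, an integer S-lemma with equality, and Proposition 4, which reduces a non-intersecting system to single quadrics. Section 2 studies asymptotic cones, Section 3 proves the theorem, and Section 4 gives examples.

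**Notation.** Throughout, $h$ and $q$ are rational polynomials of degree at most two, with quadratic parts $W$ and $Q$, and $Z:=\{h=0\}$. We write $W(x,y)=x^TWy$ and $W(x)=W(x,x)$, and $\partial_e$ is the derivative along $e$. Given $\lambda\in\mathbb R$, put $g:=q+\lambda h$ and $G:=Q+\lambda W$.

A vector $e$ of a subspace $F$ is a *smooth zero* of $W|_F$ if $W(e)=0$ and $W(e,F)\ne0$. A *hyperbolic pair* $(e,f)$ satisfies $W(e)=W(f)=0<W(e,f)$. Every smooth zero of $W|_F$ extends to such a pair in $F$.

Let $\mathcal P^\circ:=\{e\mid a(e)>0,\ a\in A\}$. A vector $e\in F$ is *admissible for $F$* if each $a\in A$ vanishes on $F$ or is positive at $e$. The asymptotic cone $S_\infty$ consists of the limits of $x^i/t_i$ with $x^i\in S$ and $t_i\to\infty$. We freely use quantifier elimination over $\mathbb R$ and the computability of semialgebraic connected components [4].

## 2 Asymptotic cones

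### 2.1 Pell maps

We begin with two facts about rational pencils.

**Lemma 1.** *Let $F$ be a rational subspace and $\lambda\in\mathbb R$.*

1. *Suppose that $F\cap\ker G$ lies in no proper rational subspace of $F$. If $Gd=0$ and $W(d,F)\neq0$, then $W(d,f)\ne0$ for some $f\in F\cap\ker G$.*
2. *Let $K_t$ be the kernel of $(Q+tW)|_F$, and $N$ the common kernel of $Q|_F$ and $W|_F$. Suppose that $\lambda$ is irrational, $G|_F\succeq0$ and $K_\lambda\ne N$. Then $\lambda$ is algebraic and its conjugates are real. The spaces $K_t$ are mutually $W$-orthogonal, and $W$ is definite on $K_t/N$ for each conjugate $t\neq\lambda$. In particular, every zero of $W$ in $K_\lambda$ with coordinates in $\mathbb Q(\lambda)$ lies in $N$.*

*Proof.* Kernel vectors of two different members of a pencil are $W$-orthogonal, as one sees by subtracting the two equations.

For part 1, the space $\sum_{t\in\mathbb C}\big(F_{\mathbb C}\cap\ker(Q+tW)\big)$ is stable under all automorphisms of $\mathbb C$. It is therefore rational, and so equals $F_{\mathbb C}$. The form $W(d,\cdot)$ vanishes on the summands with $t\ne\lambda$, so it is nonzero on the remaining one.

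For part 2, take a complex $t\neq\lambda$ and a complex vector $u\in K_t$. Then $G(u,\cdot)=(\lambda-t)W(u,\cdot)$ on $F$. If $G(u,\bar u)=0$, semidefiniteness gives $u\in N_{\mathbb C}$. Otherwise $(\lambda-t)W(u,\bar u)>0$, so $t$ is real. Thus the determinant of the pencil on $F/N$ is a nonzero rational polynomial with only real roots, one of which is $\lambda$. The same inequality gives definiteness, and the last claim follows by conjugation. □

A *Pell map* is an affine bijection $\gamma$ of $\mathbb Z^n$ with a real fixed point whose linear part is diagonalizable over $\mathbb C$, with one simple eigenvalue $\epsilon>1$ and all others of modulus at most one. Its forward orbits have the form $\epsilon^re+O(1)$.

A *frame* $(F,K)$ consists of a rational subspace $F$ and a subspace $K$ such that one of the following holds:

- (i) $K=F$, and $W|_F$ is irreducible over $\mathbb Q$;
- (ii) $K$ is the kernel of $G|_F$, where $\lambda$ is irrational and $G|_F\succeq0$.

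**Lemma 2.** *Let $(F,K)$ be a frame. Arbitrarily close to any hyperbolic pair in $K$ there is a hyperbolic pair $(e,f)$ in $K$ with a Pell map $\gamma$ such that $h\circ\gamma=h$ and, for every $x$,*
$$\gamma(x)-x\in F,\qquad \gamma^r(x)=\epsilon^r\,\frac{\partial_fh(x)}{2W(e,f)}\,e+O(1)\quad(r\to+\infty).$$
*In case (i), $e$ and $f$ span a rational plane $\Pi$ with no nonzero rational zero of $W$, and $\gamma(x)-x\in\Pi$.*

*Proof.* Let $\Bbbk=\mathbb Q$ in case (i) and $\Bbbk=\mathbb Q(\lambda)$ in case (ii). Approximate the plane of the given pair by a plane $\Pi\subseteq K$ defined over $\Bbbk$. We arrange that $W|_\Pi$ is anisotropic over $\Bbbk$.

In case (ii) this is automatic, because the other conjugates of $\Pi$ are definite by Lemma 1. In case (i), take an orthogonal rational basis $u_1,u_2$ of $\Pi$, and suppose that $D=-W(u_1)W(u_2)$ is a square. Irreducibility gives a rational $u_3\in F$ orthogonal to $\Pi$ with $W(u_3)\ne0$. For large integers $t$, the plane spanned by $u_1$ and $tu_2+u_3$ is close to $\Pi$, and its discriminant $Dt^2-W(u_1)W(u_3)$ is not a square.

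Choose $(e,f)$ in $\Pi$ close to the given pair. The form $W|_\Pi$ is a multiple of the norm form of a quadratic extension of $\Bbbk$. This extension is real over the given embedding of $\Bbbk$ and imaginary over all the others. By Dirichlet's unit theorem it has a unit of infinite order and relative norm one. A suitable power of that unit acts on $\Pi$ as an isometry with $e\mapsto\epsilon e$, $f\mapsto\epsilon^{-1}f$ and $\epsilon>1$. It acts on the other conjugate planes by rotations.

The conjugate planes are orthogonal, so their sum $V$ is a nondegenerate rational subspace. Extending by the identity on $V^\perp$ gives a rational isometry $T$. Choose a rational $z\in V$ with $\partial_uh(z)=0$ for all $u\in V$. Then $\gamma(x)=z+T(x-z)$ preserves $h$, and the $e$-coordinate of $x-z$ is $\partial_fh(x)/2W(e,f)$.

The eigenvalues of $\gamma$, viewed as a matrix of order $n+1$, are algebraic units. Hence $\gamma$ preserves a lattice containing $\mathbb Z^{n+1}$ and permutes its finitely many sublattices of each index. Replace $\gamma$ by a power that preserves $\mathbb Z^{n+1}$. □

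### 2.2 Integer points on one quadric

**Lemma 3.** *Let $W$ be a nondegenerate real form, $e\ne0$ a zero of $W$, and $u$ not a nonpositive multiple of $e$. Then there is a hyperbolic pair $(e,f)$ with $W(u,f)>0$, unless, for some sign, $\pm W$ has exactly one positive eigenvalue and $u,e$ lie in opposite nappes of $\{\pm W\ge0\}$.*

*Proof.* Fix a zero $f_0$ with $W(e,f_0)=1$, and write $u=\alpha e+\beta f_0+u_0$ with $u_0\in U:=\langle e,f_0\rangle^\perp$. For $y\in U$, the vector $f=f_0+y-\frac12W(y)e$ forms a hyperbolic pair with $e$, and
$$W(u,f)=\alpha+W(u_0,y)-\tfrac\beta2W(y).$$
If $\beta=0$, then $u_0\ne0$ or $\alpha>0$, so this is positive somewhere. If $\beta\ne0$, it is unbounded above unless $\beta W|_U\succ0$, and then its maximum is $W(u)/2\beta$. When this maximum is nonpositive, $W'=-\operatorname{sgn}(\beta)W$ has exactly one positive eigenvalue, $W'(u)\ge0$ and $W'(u,e)<0$. This is the stated exception. □

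Let $h$ have degree two and be irreducible over $\mathbb C$. We define the *sides* of $Z$. If $h$ has no critical point, the only side is $\mathbb R^n$. Otherwise $h(x)=W(x-z)-\kappa$ with $z$ rational, and the sides are $\{\sigma>0\}$ and $\{\sigma<0\}$, where
$$\sigma(x):=W(u_*,x-z)$$
is nonconstant with integer coefficients. If for some sign $\pm W$ has exactly one positive eigenvalue and $\pm\kappa\ge0$, we choose $u_*$ with $\pm W(u_*)>0$, so that $\sigma$ separates the nappes. By irreducibility, at most one sign qualifies.

A side is *occupied* if it contains an integer point of $Z$. This is decidable by the theorem of Grunewald and Segal [8]: *an algorithm decides whether a quadratic equation has an integer solution satisfying given rational linear inequalities.*

We will use the following hypothesis.

**(S)** $h$ has degree two and is irreducible over $\mathbb C$, the polyhedron $\mathcal P$ lies in an occupied side, and $p$ is a rational polynomial not divisible by $h$.

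Put $Y_p:=\{y\in Z\cap\mathcal P\cap\mathbb Z^n\mid p(y)\neq0\}$. Multiplying $p$ by a nonzero rational affine function preserves (S).

**Proposition 1.** *Assume (S) and $\mathcal P^\circ\ne\emptyset$. Let $F$ be a rational subspace on which $W$ is irreducible over $\mathbb Q$. Every smooth zero $e$ of $W|_F$ that is admissible for $F$ is a limit of smooth zeros of $W$ in $\mathcal P^\circ$, and belongs to $(Y_p)_\infty$.*

*Proof.* For $u\in\mathcal P^\circ$ and small $t>0$, the implicit function theorem gives smooth zeros $e+tu+f_t$ with $f_t\in F$ and $f_t\to0$. They lie in $\mathcal P^\circ$. Since $W$ is also irreducible and asymptotic cones are closed, we may assume $F=\mathbb R^n$.

Let $U\subseteq\mathcal P^\circ$ be an open cone containing $e$. It suffices to find an integer point of $Z\cap U$ with $p\ne0$. Indeed, multiplying $p$ by finitely many factors $a(x)-t$ and $x_1-t$ forces such a point to lie in $\mathcal P$ and to be as large as we wish.

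Suppose that there is none. Let $y$ be an integer point of $Z$ in the side containing $\mathcal P$. It is nonsingular. There is a hyperbolic pair $(e,f)$ with $\partial_fh(y)>0$. If $h$ has no critical point, we obtain it by adding a vector of $\ker W$ to any partner of $e$. Otherwise we apply Lemma 3 to $y-z$ modulo $\ker W$. The exceptions do not occur, because $W(u_*,y-z)$ and $W(u_*,e)$ have the same nonzero sign.

Lemma 2 now gives rational planes $\Pi$, dense near $\langle e,f\rangle$, for which the conic $Z\cap(y+\Pi)$ has infinitely many integer points in $U$. Such a conic is irreducible over $\mathbb C$, since a pair of conjugate lines has only one rational point. So $p$ vanishes on it. Hence $p$ vanishes at
$$\phi(u):=y-\frac{\partial_uh(y)}{W(u)}\,u$$
for all $u$ in a dense subset of an open set, and $p\circ\phi\equiv0$. Every complex zero $x$ of $h$ with $W(x-y)\ne0$ equals $\phi(x-y)$. Therefore $h$ divides $p(x)W(x-y)$. As $y$ is nonsingular, $h$ divides $p$, a contradiction. □

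### 2.3 Generic sequences

A *slab* is a set $\{|l(x)|\le R\}$, where $l$ is a nonzero integer linear form. A set is *thin* if finitely many slabs cover it. Its integer points then lie on finitely many lattice hyperplanes. A sequence $(x^i)$ is *generic* if $|l(x^i)|\to\infty$ for every such $l$. By countability, a set that is not thin contains a generic sequence.

An asymptotic direction records only the fastest growth of a sequence. We need all of its growth rates.

**Lemma 4.** *After passing to a subsequence, a generic sequence has a* profile. *This consists of a rational decomposition $\mathbb R^n=E_1\oplus\dots\oplus E_s$, positive scales $\tau_j=\tau_j(i)$, integer weights $w_1>\dots>w_s>0$, and a vector $d=\sum d_j$ with $d_j\in E_j$, such that:*

1. *$x^i_j/\tau_j\to d_j$, and $d_j$ lies in no proper rational subspace of $E_j$;*
2. *among products of at most two scales, including the empty product, those of equal total weight are equal, and the ratio of a heavier one to a lighter one tends to infinity.*

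*Proof.* Let $d_1$ be a limit of $x^i/\|x^i\|$, and $E_1$ the smallest rational subspace containing it. The projection of $x^i$ to a rational complement of $E_1$ is generic there and is $o(\|x^i\|)$. Repeating gives part 1, with $\tau_j/\tau_{j+1}\to\infty$ and $\tau_s\to\infty$.

The logarithms of the ratios in part 2 are integer linear functions of $\log\tau\in\mathbb R^s$. We may assume that each converges in $[-\infty,\infty]$. Project $\log\tau$ orthogonally onto the common kernel of those with finite limit. This only rescales the $d_j$ by positive constants. For $w$, take an integer point of that kernel at which the other functions have the signs of their limits. □

Write $t^w\!\cdot x:=\sum t^{w_j}x_j$ and $\tau\cdot x:=\sum\tau_jx_j$. The *initial form* $\hat\varphi$ of a polynomial $\varphi$ is the sum of its terms of largest weight, and that weight is the *weight of $\varphi$*.

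Let $\varphi$ be rational of degree one or two. Divided by a suitable product of scales, $\varphi(\tau\cdot x)$ converges coefficientwise to $\hat\varphi(x)$. The form $\hat\varphi$ is a sum of blocks, each linear on one $E_j$, quadratic on one $E_j$, or bilinear on two of them. No $E_j$ occurs in two blocks. Part 1 of Lemma 4 therefore gives
$$\nabla_{E_j}\hat\varphi(d)\ne0\quad\text{whenever }E_j\text{ occurs in }\hat\varphi.\tag{2}$$
If $\varphi$ has degree one, then $\hat\varphi(d)\ne0$. Consequently every sequence with this profile is generic. If $x^i\in\mathcal P$, then $\hat a(d)>0$ for all $a\in A$, and every sequence with this profile eventually lies in $\mathcal P\cap\mathcal P^\circ$.

## 3 The decidability result

An *escape* for $(h,q,\mathcal P)$ is a sequence $(y_r)_{r\ge0}$ of integer points of $Z$ of one of two kinds.

- It is polynomial in $r$, lies in $\mathcal P$ for large $r$, and $q(y_r)\to-\infty$.
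- It is an orbit $y_r=\gamma^r(y_0)=\epsilon^re+O(1)$ of a Pell map preserving $h$, with $y_0\in\mathcal P$. Here $e$ is admissible for a rational subspace $F$ containing all $\gamma(x)-x$. Moreover, either $Q(e)<0$, or for some $\lambda$ the function $\partial_eg$ is a negative constant on $y_0+F$.

In the second case $y_r-y_0-\epsilon^re$ is bounded and lies in $F$, and $q=g$ on $Z$. So again $y_r\in\mathcal P$ for large $r$, and $q(y_r)\to-\infty$.

Escapes are specified by finite data that can be checked, so they can be enumerated. If $p(y_0)\ne0$, then $p(y_r)\neq0$ for infinitely many $r$, because $p(y_r)$ satisfies a linear recurrence that can be run backwards.

**Lemma 5.** *Assume (S) and $\mathcal P^\circ\ne\emptyset$. Let $(F,K)$ be a frame and $(e,f)$ a hyperbolic pair in $K$, with $e$ admissible for $F$. Then some $y\in Y_p$ has $\partial_fh(y)>0$. An escape starts at any such $y$ if $Q(e)<0$, or if $G(K,F)=0$ and $\partial_eg(y)<0$.*

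*Proof.* For a frame of type (ii), $W|_F$ has rank at least four by Lemma 1, so it is irreducible. The first claim thus follows from Proposition 1. The strict inequalities persist when $(e,f)$ is perturbed in $K$, so Lemma 2 gives the second. □

**Lemma 6.** *Restrict all functions to a rational affine subspace $\mathcal A$, with rational coordinates of positive integer weights. Suppose that $Z\cap\mathcal A$ has an integer point, $p$ is not identically zero on $Z\cap\mathcal A$, $q$ is nonconstant, and $\hat h$ has a linear term. Suppose that $\hat h(d)=0>\hat q(d)$ for some $d$. Suppose also that each inequality of $\mathcal P$ either holds throughout $\mathcal A$, or has $a$ nonconstant and $\hat a(d)>0$. Then there is a polynomial escape with $p(y_0)\ne0$.*

*Proof.* A coordinate $\xi$ that occurs linearly in $\hat h$ has the weight of $h$, so it occurs in no other term. Thus $Z\cap\mathcal A$ is the graph of a rational polynomial $\xi=\psi(u)$. Since it has one integer point, the points above a whole coset of some lattice $M\mathbb Z^{\dim\mathcal A-1}$ are integer points.

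Choose $u^0$ in this coset with $p\ne0$ above it, and a rational $u'$ close to the $u$-part of $d$. Let $y_r$ lie above $u^0+(M'r)^w\!\cdot u'$, where $M'$ is a sufficiently divisible positive integer. Then $y_r=(M'r)^w\!\cdot(d'+o(1))$ with $d'$ close to $d$, so $(y_r)$ is an escape. □

The next proposition is our integer version of the S-lemma with equality.

**Proposition 2.** *Under (S), at least one of the following holds:*

1. *$Z\cap\mathcal P\cap\{q\le0\}$ is thin;*
2. *$q+\lambda h$ is bounded below on $\mathbb R^n$ for some $\lambda\in\mathbb R$;*
3. *there is an escape with $p(y_0)\neq0$.*

*Proof.* Suppose that 1 and 2 fail. Take a generic sequence $(x^i)$ in $Z\cap\mathcal P\cap\{q\le0\}$ with a profile. In particular $\mathcal P^\circ\ne\emptyset$.

Subtracting a rational multiple of $h$ from $q$ changes none of the three statements, so we may assume that $\hat q$ is not a multiple of $\hat h$. The function $q$ is nonconstant because 2 fails. We have $\hat h(d)=0\ge\hat q(d)$. Moreover, $\hat h$ has degree two and is irreducible over $\mathbb Q$, since initial forms of rational affine functions do not vanish at $d$.

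**Case 1: $\hat q<0$ at points of $\{\hat h=0\}$ arbitrarily close to $d$.** Replace $d$ by such a point, keeping (2) for $\hat h$ and the inequalities $\hat a(d)>0$. If $\hat h$ has a linear term, Lemma 6 applies.

Assume that it has none. Then $\hat h=\hat W$, so $W$ is irreducible over $\mathbb Q$. By the implicit function theorem, for large $t$ there are smooth zeros of $W$ of the form
$$e_t=t^w\!\cdot(d+o(1))\in\mathcal P^\circ.\tag{3}$$
If the quadratic part of $\hat q$ is negative at $d$, then $Q(e_t)<0$, and Lemma 5 applies with $F=K=\mathbb R^n$.

Otherwise the linear part $\hat\ell$ of $\hat q$ is negative at $d$. Let $\omega$ be the weight of $q$, and $F$ the sum of the $E_j$ with $w_j\ge\omega$. Comparing weights gives $Q(F,\cdot)=0$ and $\partial_eq=\hat\ell(e)$ for $e\in F$. Let $\nu$ be the largest weight of a variable on which $h$ depends, and write the weight of $h$ as $\nu+\delta$. Then $0<\delta\le\nu$, and all variables of $\hat h$ have weights in $[\delta,\nu]$.

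*(a) $\omega\le\delta$.* The initial form of $W|_F$ is $\hat h$. As in (3), $W|_F$ is irreducible and has an admissible smooth zero $e$ with $\hat\ell(e)<0$. Apply Lemma 5 with $K=F$ and $\lambda=0$.

*(b) $\omega>\nu$.* Now $h$ is constant along $F$. By (3) and Proposition 1 there is $y\in Y_p$. Take an integer $e\in F$, admissible for $F$, with $\hat\ell(e)<0$. Then $y+re$ is an escape.

*(c) $\delta<\omega\le\nu$.* Let $F'$ be the sum of the $E_j$ with $w_j>\delta$, and let $E$ be the block of weight $\nu$. For $y\in Y_p$, the linear form $m_y(u):=\partial_uh(y)$ on $E$ depends only on the components of $y$ of weight at most $\delta$. Multiplying $p$ by an affine factor, we may assume $m_y\neq0$.

Restrict to $\mathcal A=y+F'$, with the new weights $w_j-\delta$. The quadratic terms of $h$ now have weight at most $\nu-\delta$, with equality exactly for those in $\hat h$. Its linear terms also have weight at most $\nu-\delta$, with equality exactly on $E$. So the new initial form of $h$ is $\hat h|_{F'}+m_y$. The quadratic terms of $q$ have weight at most $\omega-2\delta$, and the new initial form of $q$ is $\hat\ell$. Each $a$ that is nonconstant on $\mathcal A$ keeps its initial form.

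By Lemma 6, it suffices to choose $y$ so that $\hat h|_{F'}+m_y$ has a zero whose blocks are positive multiples of vectors close to those of $d$.

If $E$ does not occur in $\hat h$, then $\hat h|_{F'}=\hat h$, and any $y\in Y_p$ will do. Perturb the $E$-component of $d$ so that $m_y\ne0$ there, and perturb the other components so that $\hat h$ has the opposite sign. Then rescale the $E$-component.

If $E$ does occur, then $\hat h=b(x_E,x_{E'})+\hat h|_{F'}$. Here $b$ is bilinear, $E'$ has weight $\delta$, the second summand does not involve $E$, and $b(\cdot,d_{E'})\neq0$. By Proposition 1 we can choose $y$ far out and close in direction to $e_t$, with $t$ large. A positive multiple of $m_y$ is then as close as we wish to $b(\cdot,d_{E'})$. Since $\hat h(d)=0$, perturbing and rescaling the $E$-component of $d$ gives the required zero.

**Case 2: $\hat q(d)=0$, and $d$ is a local minimizer of $\hat q$ on $\{\hat h=0\}$.**

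*Step 1: the initial forms.* By (2), $\nabla\hat q(d)+\lambda\nabla\hat h(d)=0$ for some $\lambda\ne0$, and the same $E_j$ occur in $\hat q$ and $\hat h$. For either form, the derivative along $d$ at $d$ is minus the value of its linear part. So both forms have a linear term, or neither has. Their weight is the largest occurring $w_j$ in the first case, and the sum of the largest and the smallest in the second. Thus they have the same weight.

If $\lambda$ were rational, (2) would force $\hat q+\lambda\hat h=0$, which we excluded. So $\lambda$ is irrational. This rules out linear terms, because they are rational and would have to cancel. Hence $\hat q=\hat Q$ and $\hat h=\hat W$.

The form $G_0:=\hat Q+\lambda\hat W$ has $d$ in its kernel. By the block structure, every $d_j$ is in its kernel. The second-order necessary condition gives $G_0\succeq0$ on the hyperplane $\hat W(d,\cdot)=0$. Lemma 1(1), applied to $\hat Q$ and $\hat W$, provides a kernel vector outside this hyperplane. Therefore $G_0\succeq0$.

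A bilinear block of $\hat h$ would give a nonzero off-diagonal block of $G_0$ whose diagonal blocks vanish. So $\hat h$ and $\hat q$ are forms on a single block $E_J$. Put $F_j:=E_1\oplus\dots\oplus E_j$. On $F_J$, both $W$ and $Q$ depend only on the $E_J$-component. Hence $G|_{F_J}\succeq0$, and there is $f\in E_J$ with
$$G(f,F_J)=0,\qquad W(f)=0,\qquad W(d_J,f)=1.$$

*Step 2: an estimate.* By Lemma 5 we may assume that
$$Q\ge0\ \text{ at every smooth zero of }W\text{ in }\mathcal P^\circ.\tag{4}$$
Fix $\Delta\in\mathbb R^n$ and put $x=x^i+\Delta$. Then $W(x,f)\sim\tau_J$, $W(x)=o(\tau_J^2)$ and $G(x,f)=o(\tau_J)$. The vector $x-\frac{W(x)}{2W(x,f)}f$ is therefore a smooth zero of $W$ with the same profile. By (4), for large $i$,
$$G(x)\ge W(x)\,\frac{G(x,f)}{W(x,f)}.\tag{5}$$

Let $\ell$ be the linear part of $g$, and let $B\le J$ be the first index such that $h$ or $q$ depends on $E_B$. Since $h(x^i)=0$, we have $W(x)=O(\tau_B)$. Divide (5) by $\tau_B$ and use $g(x^i)\le0$. In the limit, $2G(d_B,\Delta)\ge\ell(d_B)$ for every $\Delta$. Thus
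$$Gd_B=0,\qquad\ell(d_B)\le0.\tag{6}$$

*Step 3: $B<J$.* Use the frame $F=F_J$, $K=\ker G|_F$. For large $t$, the vector $e=\sum_{j\le J}t^{w_j}d_j$ is admissible and forms a hyperbolic pair with $f$ in $K$.

For some rational $u\in E_B$, one of $\partial_uh$ and $\partial_uq$ is a nonzero polynomial. Multiply $p$ by it, and take $y\in Y_p$ with $\partial_fh(y)>0$. As $\lambda$ is irrational, $\partial_ug(y)\ne0$. By (6), $\partial_{d_B}g(y)\le0$, so a small perturbation of $d_B$ makes this derivative negative. After that perturbation, and for larger $t$, the vector $e$ keeps its properties and satisfies $\partial_eg(y)<0$. Lemma 5 gives an escape.

*Step 4: $B=J$.* By (6) and Lemma 1(1) with $F=E_J$, we may choose $f$ so that also $Gf=0$. Then (5) reads $G(x^i+\Delta)\ge0$.

Let $C\ge J$ be the first index with $\ell\neq0$ on $K':=F_C\cap\ker G$. If there is no such index, let $C=s$. Write $\ell=2G(z,\cdot)+\ell'$, where $\ell'$ vanishes on $F_{C-1}$, and where $\ell'=0$ if there is no such index. Then $g(x)=G(x+z)+\ell'(x)+\text{const}$, so
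$$0\le G(x^i+z)\le-\ell'(x^i)+O(1)=O(\tau_C),\qquad \ell'(d_C)\le0.$$
Since $G(x^i+z+\Delta)\ge0$ eventually holds for each $\Delta$, however large, we get $Gx^i=o(\tau_C)$. Also $x^i$ is within $o(\tau_C)$ of $F_C$. So there are $e^i\in K'$ with $e^i-x^i=o(\tau_C)$. For large $i$, adding an $o(\tau_J)$ multiple of $f$ turns $e^i$ into a zero $e\in K'$ of $W$ that is admissible for $F_C$ and has $W(e,f)>0$.

For small $u\in F_C$, some $e+u+tf$ is again an admissible smooth zero. By (4) and Proposition 1, $G(u)=Q(e+u+tf)\ge0$. Thus $G|_{F_C}\succeq0$. If there were no index as above, $g$ would be bounded below. Hence $\ell\ne0$ on $K'$.

We now arrange $\ell(e)<0$. If $C>J$, take a small $u\in K'$ with $\ell(u)<0$, and replace $e^i$ by $e^i+\tau_Cu$ before correcting along $f$. The correction does not change $\ell$, because $\ell(f)=0$.

If $C=J$, start instead from $e=\sum_{j\le J}t^{w_j}d_j$, for which $\ell(e)\le0$. Suppose that $\ell=\mu W(e,\cdot)$ on $K'$. Both $K'$ and $\ell$ are defined over $\mathbb Q(\lambda)$, so $\ell=W(u,\cdot)$ on $K'$ for some $u\in K'$ with coordinates in $\mathbb Q(\lambda)$. Then $W(u)=\mu^2W(e)=0$, and Lemma 1(2) gives $\ell=0$ on $K'$, a contradiction. So $\ell$ is nonzero on the tangent space of $K'\cap\{W=0\}$ at $e$, and a perturbation gives $\ell(e)<0$.

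In both cases $\partial_eg\equiv\ell(e)<0$, and Lemma 5 applies with $F=F_C$. □

For the induction we enlarge (1) to
$$\inf\{q(x)\mid x\in\mathcal G,\ q(x)\le0,\ p(x)\ne0\},\tag{7}$$
where $p$ is any rational polynomial and Assumption 2 holds. The *equality instances* are those with $\mathcal H=\{h\le0,\,-h\le0\}$.

Fix $k$ and an integer $c\le0$. Compute an integer $R$ bounding all the $h_j$ above on $\mathcal P\cap\{h_k=c\}$, and put
$$p_{k,c}:=p\prod_{j=1}^m\prod_{t=1}^R(h_j-t).$$
The part of (7) on $\{h_k=c\}$ is exactly the equality instance with data $h_k-c$ and $p_{k,c}$. This is where non-intersection enters: on one level set, the other inequalities remove only finitely many hypersurfaces from the integer points.

The next proposition treats the second alternative of Proposition 2 when the multiplier is irrational.

**Proposition 3.** *Suppose that $q+\lambda h$ is bounded below for an irrational $\lambda$ and for no rational one. Then the equality instance reduces effectively to finitely many equality instances of smaller dimension.*

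*Proof.* The multipliers that give a lower bound form an interval, so $\lambda$ is unique and computable. Use the notation of Lemma 1(2) with $F=\mathbb R^n$. The function $g$ is constant along $K_\lambda$. By irrationality, $h$ and $q$ are both constant along $N$. Also $K_\lambda\ne N$, since otherwise nearby multipliers would work. By conjugation, $q+th$ is constant along $K_t$ for each conjugate $t$ of $\lambda$. Hence *a map that preserves $h$ and moves points parallel to one $K_t$ also preserves $q$.*

Choose lattice coordinates with $\mathbb R^n=\mathbb R^{n'}\oplus N$. Put $L_t=K_t\cap\mathbb R^{n'}$, and let $V$ be the sum of the $L_t$ over the conjugates of $\lambda$. Take a rational $z\in V$ with $\partial_uh(z)=0$ for all $u\in V$. Let $\mathbf O$ be the identity component of $\prod_tO(W|_{L_t})$, acting about $z$ and trivially on $V^\perp$. It preserves $h$ and $q$, and its factors with $t\ne\lambda$ are compact.

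By Lemma 1, $W|_{L_\lambda}$ is anisotropic over $\mathbb Q(\lambda)$. The compactness criterion of [5, 16] says that arithmetic subgroups of the orthogonal group of an anisotropic form over a number field are cocompact in the product of its archimedean completions. So the subgroup $\Gamma\subseteq\mathbf O$ preserving $\mathbb Z^n$ is cocompact.

Let $T=Z\cap\{q\le0\}$. The asymptotic directions of $T\cap\mathbb R^{n'}$ are zeros of $W$ in $L_\lambda$. Each such vector can be shrunk arbitrarily by linear parts of elements of $\mathbf O$, and hence, by cocompactness, of $\Gamma$. Compactness of the unit sphere gives a finite set $\Gamma_0\subseteq\Gamma$ and a radius $R$ such that every $x\in T\cap\mathbb R^{n'}$ with $\|x\|>R$ has $\|\gamma(x)\|\le\|x\|/2$ for some $\gamma\in\Gamma_0$.

We find $\Gamma_0$ and $R$ by enumeration and quantifier elimination. Then $T\cap\mathbb Z^n$ is a finite union of orbits $\Gamma_1y$ with computable representatives, where $\Gamma_1$ is generated by $\Gamma_0$ and the integer translations in $N$. We claim that each representative $y$ satisfies one of the following:

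- (α) $p$ vanishes on $\Gamma_1y$;
- (β) $(\mathbf Oy+N)\cap\mathcal P$ is thin;
- (γ) the instance has a feasible point of value $q(y)$.

Suppose that (α) and (β) fail. Moving $y$ in its orbit, assume $p(y)\ne0$. Let $u$ be the $L_\lambda$-component of $y-z$. A generic sequence in $(\mathbf Oy+N)\cap\mathcal P$ has the form $u^i+n^i+O(1)$, with $n^i\in N$ and $u^i$ in the orbit of $u$. Genericity gives $\|u^i\|\to\infty$. So $u\ne0$, and $W(u)\ne0$ by anisotropy.

Since $W(u^i)$ is constant, $u^i$ is within $o(1)$ of a zero $e^i\in L_\lambda$ of $W$. For large $i$ we have $e^i+n^i\in\mathcal P^\circ$. Since $\mathbf O$ is connected, $u$ and $e^i$ are not in opposite nappes. Lemma 3 in $L_\lambda$ gives a hyperbolic pair $(e^i+n^i,f)$ with $\partial_fh(y)=2W(u,f)>0$. The Pell map of Lemma 2 carries $y$ eventually into $\mathcal P$. It preserves $h$, and it preserves $q$ by the italicized remark applied to each conjugate plane. As $p\neq0$ at infinitely many points of this orbit, (γ) holds.

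Condition (α) is decidable, because the span of the polynomials $p\circ\gamma$ is finite-dimensional and is computed by closing under the generators. If it fails, search in parallel for a cover as in (β) and a point as in (γ). A cover leaves only lattice hyperplanes to examine. A point accounts for the whole orbit, on which $q$ is constant. □

We return to the full system. A *certificate* for (7) is either of the following:

- a polynomial sequence that is eventually feasible and has $q\to-\infty$;
- an escape for some $(h_k-c,q,\mathcal P)$, with $c\le0$ an integer and $p_{k,c}(y_0)\ne0$.

A certificate has infinitely many feasible terms, so it proves unboundedness.

**Proposition 4.** *Under Assumption 2, let $q$ and all $h_k$ be nonconstant, and let $p\not\equiv0$. Either there is a certificate, or $\mathcal P\cap\mathcal H\cap\{q\le0\}$ is covered by finitely many slabs and sets $\{h_k\ge-R\}$.*

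*Proof.* If there is no such cover, the set contains a generic sequence with $h_k(x^i)\to-\infty$ for all $k$. Take a profile. By (2) there is $u$ with $\partial_u\hat q(d)<0$ and $\partial_u\hat h_k(d)\ne0$ for all $k$. For small $t>0$, we have $\hat q(d+tu)<0$, and each $\hat h_k(d+tu)$ has a fixed nonzero sign.

If all these signs are negative, choose a rational $d'$ near $d+tu$ with $\hat p(d')\ne0$. For a suitable integer $M>0$, the sequence $(Mr)^w\!\cdot d'$ is a certificate.

Otherwise let $h=h_k$ have positive sign, and put $x^i(t)=x^i+t\,\tau\cdot u$. For each small $t>0$, we have $h(x^i(t))\to+\infty$ and $q(x^i(t))\to-\infty$. No $q+\lambda h$ is bounded below: use $x^i$ if $\lambda>0$, and $x^i(t)$ if $\lambda\le0$.

For large $i$, the function $q(x^i(t))$ decreases on a fixed interval of small $t$. For every $c$ there are $t_i\to0$ with $h(x^i(t_i))=c$. These points have the same profile as $x^i$. They thus form a generic sequence in $\mathcal P\cap\{h=c,\ q\le0\}$. In particular, $h-c$ has degree two and is irreducible over $\mathbb Q$.

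It remains to choose $c$ so that (S) holds. Suppose first that $h$ has a critical point. Then $W$ takes negative values, and one function $\sigma$ defines the sides for all sufficiently negative $c$. Choose its sign so that $\hat\sigma(d)>0$, and add $\sigma\ge1$ to $\mathcal P$. There are integer points $y$ with $\sigma(y)>0$ and $h(y)$ arbitrarily negative. If $h$ has no critical point, any integer $y$ with $h(y)$ very negative will do.

Set $c=h(y)$. Then $h-c$ has the nonsingular rational zero $y$, so it is irreducible over $\mathbb C$, and the relevant side is occupied.

Only finitely many $h-c$ divide $p$. If $h-c$ divides $h_j-t$, then $h_j=\alpha h+\beta$ and $t=\alpha c+\beta$. Here $\alpha>0$, because both functions tend to $-\infty$ along $x^i$. So $t<0$ when $c$ is sufficiently negative. For such $c$, the polynomial $h-c$ does not divide $p_{k,c}$, and Proposition 2 gives a certificate. □

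We can now prove the main theorem.

**Theorem 1.** *Suppose that the data are integral and that Assumption 1 or Assumption 2 holds.*

1. *An algorithm decides whether (1) is infeasible or unbounded, and otherwise finds an optimal solution.*
2. *Problem (1) is unbounded if and only if there is a sequence $(y_r)$ in $\mathbb Z^n$, with infinitely many terms in $\mathcal G$ and $q(y_r)\to-\infty$, of one of two forms. Either $y_r$ is polynomial in $r$, or $y_r=\epsilon^re+O(1)$ is the orbit of a Pell map of a lattice affine subspace and lies on a level set of some $h_k$.*

*Proof.* We may work under Assumption 2. We compute the value of (7) by induction on $n$, the case $n=0$ being trivial. By induction we can handle the feasible points in any given finite union of slabs.

First consider an equality instance with $h$ nonconstant. If $h$ is linear or reducible over $\mathbb C$, its rational zeros lie in at most two computable rational hyperplanes. If $h$ divides $p$, the instance is infeasible. If $q$ is constant modulo $h$, only feasibility is at issue. We then replace $q$ by whichever of $-x_1^2$ and $-(x_1-1)^2$ is nonconstant modulo $h$.

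Now compute the set of $\lambda$ for which $q+\lambda h$ is bounded below.

- If it contains a rational $\lambda$, then $\{q+\lambda h\le0\}$ lies in a computable slab.
- If it consists of an irrational number, apply Proposition 3.
- If it is empty, split the integer points according to $\sigma\ge1$, $\sigma\le-1$ and $\sigma=0$ when there are two sides. Discard unoccupied sides by [8]. On each remaining side, search in parallel for a cover of $Z\cap\mathcal P\cap\{q\le0\}$ by slabs and for an escape with $p(y_0)\ne0$. By Proposition 2, one search succeeds.

For a general instance, first dispose of constant constraints and of the case $p\equiv0$. If $q$ is constant, test feasibility using $-x_1^2$. Then search in parallel for a certificate and for a cover as in Proposition 4. A certificate gives the value $-\infty$. A cover leaves finitely many slabs and the level sets $h_k=c$ with integers $-R\le c\le0$, which are equality instances. This completes the induction.

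To solve (1), decide feasibility by (7) with objective $-x_1^2$ and $p=1$. If $\mathcal G\ne\emptyset$, find a point of $\mathcal G$ by enumeration and subtract its value from $q$. Problems (1) and (7) then have the same value. A finite value is attained, since $q$ is integer-valued, and enumeration finds a minimizer. This proves part 1.

For the original objective, the value $-\infty$ arises only from a certificate in some lattice affine subspace. This proves part 2. □

Some restriction on the constraints is necessary, by [9]. We record two consequences.

**Corollary 1.** *Under the hypotheses of Theorem 1, it is decidable whether a rational linear inequality is valid for $\overline{\mathcal C}(\mathcal G)$. The support function of $\overline{\mathcal C}(\mathcal G)$ can be computed exactly in every rational direction.*

**Corollary 2.** *Part 1 of Theorem 1 remains true with additional continuous variables that occur in $q$ and $\mathcal P$ but not in the $h_k$.*

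*Proof.* Fix the integer variables, and bound the continuous variables $y$ by $\|y\|_\infty\le R$ with $R$ an integer. If the resulting polytope is nonempty, choose a minimizer in a face of least dimension. The Hessian is positive definite along that face.

So $y$ is the unique solution of the active constraints together with the stationarity equations on the face. This system has an integer right-hand side, and its matrix belongs to a finite list that is independent of $R$ and of the integer variables. Hence $My$ is integral for a computable $M$. Requiring $y\in M^{-1}\mathbb Z^{\dim y}$ therefore leaves the infimum unchanged. □

## 4 Examples

**Example 1.** The integer generalized trust-region problem
$$\inf\{q(x)\mid \alpha\le h(x)\le\beta,\ x\in\mathcal P\cap\mathbb Z^n\}$$
satisfies Assumption 2 for every quadratic $h$, including when $\alpha=\beta$. Theorem 1 solves it for integral data, with no convexity or Slater condition. The continuous problem without $\mathcal P$ is Example 5 of [10]. Rays do not suffice to detect unboundedness, as minimizing $-x_2$ on $x_2=x_1^2$ shows.

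The next two examples use the forms
$$A_0=x_1^2+2x_2^2-4x_3x_4,\qquad B_0=2x_1x_2-x_3^2-2x_4^2.$$
With $u_\pm=x_1\pm\sqrt2x_2$ and $v_\pm=x_3\pm\sqrt2x_4$, we have
$$A_0+\sqrt2B_0=u_+^2-\sqrt2v_+^2,\qquad A_0-\sqrt2B_0=u_-^2+\sqrt2v_-^2\ge0.$$

**Example 2.** Minimize $A_0$ over the integer points with $B_0\ge3$. The continuous value is $3\sqrt2$, so an integer point with $A_0\le5$ has $(A_0,B_0)=(5,3)$. Reducing $A_0=5$ modulo 8 shows that $x_2$ is even and $x_1,x_3,x_4$ are odd. Then $B_0\equiv1\pmod4$, which is impossible. The optimal value is therefore $6$, attained at $(2,1,1,0)$.

The real set $\{A_0=5,\ B_0=3\}$ has the asymptotic direction $(2^{3/4},2^{1/4},2^{1/2},1)$. These coordinates are linearly independent over $\mathbb Q$, so the set contains a generic sequence. Hence no finite tree of split disjunctions proves $A_0>5$, even with exact continuous bounds at the leaves. This is the situation of Proposition 3.

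**Example 3.** Minimize $A_0-x_4$ over the same set. Multiplying $u_++2^{1/4}v_+$ by the unit $(2^{1/4}+1)/(2^{1/4}-1)$ preserves $\mathbb Z^4$, $A_0$ and $B_0$. Along the orbit of $(2,1,1,0)$ we have $x_4\to+\infty$, so the problem is unbounded.

Every asymptotic direction of a feasible sublevel set satisfies $u_-=v_-=0$ and $u_+=\pm2^{1/4}v_+$. No nonzero rational vector does, so no polynomial sequence proves unboundedness. The Pell orbits in Theorem 1 are thus needed even for one inequality constraint.

## 5 Conclusion

For integer points under rational linear constraints and any number of non-intersecting quadratic constraints, quadratic optimization is algorithmically solvable. The rational valid inequalities of the lifted hull can therefore be recognized, and unboundedness is always witnessed by a polynomial curve or a Pell orbit.

Two questions are left open. The algorithm uses unbounded searches, and we have no estimate of its complexity. Continuous variables inside the quadratic constraints are also not covered, because the reduction to finitely many level sets requires the $h_k$ to take integer values.
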